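# The Price of Composing Mapping Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A mapping coreset moves every point of a metric data set to one of a few representatives. A clustering of the representatives can then be carried back to the data without changing any cluster size. Bateni, Bhaskara, Lattanzi and Mirrokni introduced these coresets for distributed balanced clustering, and their analysis loses a factor $32^t$ over $t$ levels of composition. We ask how much of this loss is real.

With randomization, the errors can be made to add up like the steps of a random walk. For $k$-clustering with $\ell_p$ cost, we construct coresets of size $O(k\log^2 n)$ whose composed map costs $O(\min\{t,\sqrt{t(p+\log k)}\})$ times the optimum. For $k\ge 2(t+1)$ this is optimal up to a factor $O(\sqrt{\log (t+1)})$, even if every machine may inspect all the raw data below it. For deterministic algorithms that see only the coresets, the optimal loss is exactly $3^t-1$.

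We also determine the loss when coresets of size $\mathrm{poly}(k,\log n)$ must be merged in an arbitrary order. For every fixed $p$, in the worst case over $k$, it is $\Theta(\sqrt{\log n})$ with randomization and $2^{\Theta(\sqrt{\log n\log\log n})}$ without.

## 1 Introduction

Data sets that are too large for one machine are often clustered by compressing their parts separately and combining the results. In *balanced* clustering, where each cluster may hold at most $L$ points, the compression needs some care. A point cannot simply join its nearest center, so knowing good centers does not by itself give a feasible assignment.

Bateni, Bhaskara, Lattanzi and Mirrokni [2] address this with *mapping coresets*. Each machine maps its points to a few representatives, and points with the same representative are treated as identical from then on. If the representatives are still too numerous, they are compressed again. At the end one machine solves the small instance, and its solution is pulled back through the maps.

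The loss in this method is governed by the distance from each point to its final representative. The guarantee in [2] worsens by a factor of 32 at every level. Its authors contrast this growth with *mergeable summaries* [1], whose error does not depend on how often they are combined. They need only constantly many levels, and do not pursue the matter.

In this paper we study the growth itself. Must the cost of the composed map increase with the number of levels, and if so, how fast? It must increase, so mapping coresets in general metrics are not mergeable with constant loss. The rate depends sharply on whether the machines may toss coins.

### 1.1 Our contributions

We call the ratio between the $\ell_p$ cost of the composed map and the optimal clustering cost the *distortion*. Table 1 lists our bounds. The case $p=1$ is $k$-median. For $k$-means, take $p=2$ and square the entries.

| Setting | Upper bound | Lower bound |
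|---|---|---|
| $t$ levels, randomized | $O(\min\{t,\sqrt{t(p+\log k)}\})$ | $\Omega(\min\{t,\sqrt{t(p+\log k/\log (t+1))}\})$ |
| the same, with $k\ge 2^{t+1}$ | $O(t)$ | $\Omega(t)$ |
| $t$ levels, deterministic | $3^t-1$ | $3^t-1-o(1)$ |
| any merge order, randomized | $O(\sqrt{\log n})$ | $\Omega(\sqrt{\log n})$ |
| any merge order, deterministic | $2^{O(\sqrt{\log n\log\log n})}$ | $2^{\Omega(\sqrt{\log n\log\log n})}$ |

Table 1: Distortion of composed mapping coresets. The first lower bound assumes $k\ge2(t+1)$. The last two rows are for fixed $p$, size $\mathrm{poly}(k,\log n)$, and the worst $k$.

The upper bound $3^t-1$ is the classical divide-and-conquer argument [16]. To our knowledge the other entries are new for $k$-median and $k$-means. Each upper bound turns a sequential algorithm for balanced clustering into a distributed one with the stated loss. The lower bounds concern the composed map in general metrics. They do not constrain algorithms that return to the data and assign the points afresh.

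**Techniques.** Our randomized construction gives every representative a *scale* and merges only nearby representatives of equal scale. The survivor of a merge is drawn in proportion to its weight. A supermartingale shows that the final scales are comparable to the optimal connection costs, however many levels there are. Within one scale, a point's representative moves much like a reversible random walk, and we prove a Gaussian bound on its displacement.

For the randomized lower bound, we shift the data of each child of a machine by a random unit step. The shifts are hidden in noise and become visible only one level higher, after the machine has made its merges. Every level therefore widens the sets of points that have been identified.

### 1.2 Related work

**Coresets with a map.** Coresets obtained by moving points go back to Guha et al. [16] and Har-Peled and Mazumdar [17]. They also appear as bounded coresets [18] and movement-based coresets [12]. In low dimension, grids or nets make the movement at each level negligible, at a size exponential in the dimension. In general metrics, the multilevel bounds of [16, 2] are $2^{O(t)}$. Two special cases are known to do better. For $k$-center the loss is at most linear in $t$ [19]. When points are added one at a time to a single summary, constant loss is possible [7, 9].

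**Multilevel clustering.** The closest work is by Costa and Farokhnejad [11]. They find $O(t)$-approximate $k$-median centers deterministically in a $t$-level hierarchy, by letting each node evaluate and reassign all the raw points below it. They remark that exponential growth seems unavoidable when only compressed instances are passed up. We prove that it is unavoidable for deterministic algorithms and avoidable for randomized ones. Known lower bounds for deterministic algorithms with few distance queries [6, 3, 11] are at most logarithmic in $n$. We borrow their device of completing the observed distances to a shortest-path metric.

**Sampling coresets.** Sampling [10] preserves clustering costs up to $1\pm\epsilon$. Prabhu et al. [21] recently obtained size $O(k\epsilon^{-2}\log N)$ for capacitated $k$-median and $k$-means in $N$-point metrics. Such coresets preserve the value of an optimal assignment, and their error can be made small enough to survive many levels. Our lower bound shows that a map cannot be carried along at a similarly small price.

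**Tools.** Doubling scales come from [7], and the removal of heavy balls is in the spirit of [8, 20]. Our displacement bound is an analogue of the Carne–Varopoulos inequality [5, 22]. Its proof adapts Davies' method of exponential weights [13]; see [14] for Gaussian bounds on time-dependent walks.

### 1.3 Organization

Section 2 defines the model. Section 3 states the main theorems and derives their consequences for balanced clustering and arbitrary merge orders. Section 4 analyzes the randomized construction, and Section 5 proves the corresponding lower bound. Section 6 treats deterministic algorithms.

## 2 Preliminaries

The input is a set $V$ of at most $n$ points in a finite metric space $(X,d)$, and $n$ is known. Points are accessed only through their distances. We fix $1\le p<\infty$ and write $\log$ for $\log_2$. Powers of two may have negative exponents. For a function $h$ on $V$, possibly random, let
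$$\|h\|_p=\Big(\sum_{v}|h(v)|^p\Big)^{1/p},\qquad \langle h\rangle_p=\big(\mathbb E\|h\|_p^p\big)^{1/p}.$$

Let $C\subseteq X$ be a set of at most $k$ centers minimizing $\|d(\cdot,C)\|_p$. We write
$$\eta(v)=d(v,C),\qquad \mathrm{OPT}=\|\eta\|_p,\qquad \eta_{\max}=\max_v\eta(v),\qquad N(y)=|\{v:\eta(v)>y\}|.$$
Note that $\eta_{\max}\le\mathrm{OPT}$. Let $\mathrm{OPT}_L\ge\mathrm{OPT}$ be the least $\ell_p$ cost of a partition of $V$ into at most $k$ clusters of size at most $L$, each served by one of its own points.

**Definition 1 (Mapping coreset).** A mapping coreset is a map $F:V\to V$. The points of its image are *representatives*, and their number is its *size*. The *cell* of a representative $u$ is $F^{-1}(u)$, and its *weight* is $w(u)=|F^{-1}(u)|$. We set $\mathrm{cost}(F)=\|d(\cdot,F(\cdot))\|_p$.

**Definition 2 (Scheme).** Fix a rooted tree whose leaves are the points of $V$. Each leaf sends its point to its parent. In a *scheme of size $s$*, an internal node receives a set $U$ of points from its children, chooses a map $f:U\to U$ with $|f(U)|\le s$, and passes on $f(U)$. Composing these maps gives a mapping coreset of the points below each node, and in particular a coreset $F$ at the root. The scheme has *distortion* $D$ if $\mathbb E\,\mathrm{cost}(F)\le D\cdot\mathrm{OPT}$ on every input.

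The parameter $\delta$ of [2] corresponds to $D^p$. The tree and the input are fixed before any coins are tossed. Leaves have height 0, and *round $j$* consists of the nodes of height $j$.

**Definition 3 (Local and informed schemes).** In a *local* scheme, a node sees the distances within $U$ and arbitrary messages from its children. In an *informed* scheme, it sees the distances between all input points below it. In both cases the nodes may know the tree and share random bits.

Every local scheme can be simulated by an informed one. Our constructions are local, need no knowledge of the tree, and send $O(1)$ numbers with each representative. Our lower bounds allow unlimited computation.

## 3 Our framework

We begin with the randomized bounds for a tree of given depth.

**Theorem 1.** *There is a polynomial-time randomized local scheme of size $O(k\log^2n)$, which does not depend on $p$, such that on every tree of depth at most $t$,*
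$$\big(\mathbb E\,\mathrm{cost}(F)^p\big)^{1/p}\le\min\Big\{32t,\ 2+144\sqrt{t(p+\ln k)}\Big\}\cdot\mathrm{OPT}.$$
*The same bound holds on a forest, where $F$ is the union of the maps at the roots.*

**Theorem 2.** *Let $k\ge2(t+1)$ and $b\ge4s$. On the complete $b$-ary tree of depth $t$, every randomized informed scheme of size $s$ has distortion*
$$\Omega\Big(\min\Big\{t,\sqrt{t\big(p+\log k/\log(t+1)\big)}\Big\}\Big).$$
*If $k\ge2^{t+1}$, the distortion is $\Omega(t)$. The implied constants are absolute.*

Without randomness the growth is exponential, and we can identify it exactly.

**Theorem 3.** *There is a deterministic local scheme of size $k$ with distortion $3^t-1$ on every tree of depth $t$. For every $k\ge1$ and $b\ge s$, every deterministic local scheme of size $s$ on the complete $b$-ary tree of depth $t$ has distortion at least*
$$3^t\big(1+3^{tp}\,ts/b\big)^{-1/p}-1,$$
*which tends to $3^t-1$ as $b/s\to\infty$.*

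The scheme in Theorem 3 solves clustering problems exactly, and we make no claim about its running time.

### 3.1 Balanced clustering via composed maps

The reduction of [2] applies to any of these coresets. A clustering of $V$ corresponds to a clustering of the multiset $F(V)$ with the same cluster sizes, and conversely. Moving the points while keeping the centers adds at most $\mathrm{cost}(F)$ to the clustering cost. Replacing each center by the closest member of its cluster then at most doubles the cost.

Apply this once in each direction. An $\alpha$-approximate $L$-balanced clustering of $F(V)$ pulls back to an $L$-balanced clustering of $V$ with cost at most
$$4\alpha\big(\mathrm{OPT}_L+\mathrm{cost}(F)\big)+2\,\mathrm{cost}(F).$$
Bicriteria guarantees are preserved in the same way. Thus Theorem 1 replaces the factor $32^t\alpha$ of [2] by an expected factor of $O(\alpha\min\{t,\sqrt{t(p+\log k)}\})$, on the same tree of machines. One coreset serves all $p$ and all $L$.

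### 3.2 Merging in an arbitrary order

Call a local scheme *mergeable* if it is defined on every binary tree with at most $n$ leaves. Its distortion is the worst over these trees. For large $n$, put
$$T=\frac{\log n}{\log\log n},\qquad D(n,p)=\sqrt{\log n}+\min\{T,\sqrt{pT}\}.$$
For fixed $p$ we have $D(n,p)=\Theta(\sqrt{\log n})$.

**Theorem 4.** *For every constant $\epsilon>0$ and every $k$, there is a polynomial-time randomized mergeable scheme of size $O(k^{1+\epsilon}\log^4n)$ and distortion $O(D(n,p))$. Conversely, for every constant $c\ge1$, all large $n$ and every $p$, there is a $k$ for which every mergeable scheme of size at most $(k\log n)^c$ has distortion $\Omega(D(n,p))$.*

*Proof.* For the upper bound we use buffering as in Bentley and Saxe [4]. Let $b=\lceil k^\epsilon\log n\rceil$. A summary is a list of coresets, each with a rank, and a single point has rank 0. To merge two summaries, concatenate their lists. While some rank has $b$ coresets, combine the first $b$ by one step of the scheme of Theorem 1, and give the result the next rank.

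A coreset of rank $j$ stands for $b^j$ points, so ranks are at most $t=\lfloor\log n/\log b\rfloor$. Fewer than $b$ coresets of each rank remain, which gives the size bound. The combining steps form a forest of depth at most $t$ that is determined by the merge tree alone. Since $t\le T$ and $t\log k\le\epsilon^{-1}\log n$, Theorem 1 gives distortion $O(D(n,p))$.

For the lower bound, let $b$ be the least power of two with $b\ge4(k\log n)^c$, and let $t=\lfloor\log n/\log b\rfloor$. Take the complete binary tree with $b^t$ leaves. Its nodes of height divisible by $\log b$ form a complete $b$-ary tree. Each of them can simulate the nodes between itself and its $b$ children, so Theorem 2 applies.

With $k=2^{\lceil\sqrt{\log n}\rceil+1}$ we have $t=\Theta(\sqrt{\log n})$ and $k\ge2^{t+1}$, so the distortion is $\Omega(\sqrt{\log n})$. With $k=2\lceil\log n\rceil+2$ we have $t=\Theta(T)$ and $k\ge2(t+1)$, so it is $\Omega(\min\{T,\sqrt{pT}\})$. Take the choice that gives the larger bound. ∎

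With polylogarithmic buffers, Theorem 3 would give deterministic distortion $2^{O(\log n/\log\log n)}$. This is far from optimal.

**Theorem 5.** *There is a polynomial-time deterministic mergeable scheme of size $O(k\log^2n)$ with distortion $2^{O(\sqrt{\log n\log\log n})}$ for all $k$ and $p$. For fixed $p$ and $c$, and any $k\ge1$, every deterministic mergeable scheme of size at most $\log^cn$ has distortion $2^{\Omega(\sqrt{\log n\log\log n})}$.*

## 4 Randomized coresets and analysis

We now prove Theorem 1. We describe the construction, bound the scales that it uses, and then bound the movement within each scale.

### 4.1 Constructing the coreset

Each representative carries its weight and a *scale*, which is zero or a power of two. Input points start with weight 1 and scale 0. A node that receives at most $k$ representatives passes them on unchanged. Any other node processes its set $U$ as follows, where $B(z,\rho)$ denotes a closed ball.

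1. **Lift.** By farthest-point traversal [15], find $R>0$ and $k+1$ points of $U$ at pairwise distance at least $R$, the first $k$ of which cover $U$ within distance $R$. Let $R'$ be the maximum of $R$ and all scales in $U$. Let $\rho_0$ be the largest power of two not exceeding $R'/n$. Raise every smaller scale to $\rho_0$.

2. **Group.** For $\rho=\rho_0,2\rho_0,\dots$, until every representative is in a group, let $P$ be the set of representatives of scale $\rho$. While $P\neq\emptyset$ and some $z\in U$ satisfies
$$w(P\cap B(z,\rho))\ge w(P)/(2k),$$
make $P\cap B(z,\rho)$ a group and remove it from $P$. Then *promote* the rest of $P$ to scale $2\rho$.

3. **Sample.** Independently in each group, choose a member with probability proportional to its weight, and map the group to it. The chosen member keeps its scale.

If $\eta_{\max}=0$, then $|V|\le k$ and nothing moves. So assume $\eta_{\max}>0$, and put $\phi=4\eta_{\max}/n$.

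**Lemma 6.** *Every node passes on $O(k\log^2n)$ representatives, and $\rho_0\le\phi$ in every lift.*

*Proof.* If $\rho\ge R$, then $k$ balls of radius $\rho$ cover $U$, so nothing is promoted from scale $\rho$. Hence promotions create only scales below $2R$. Two of the $k+1$ points in Step 1 share a nearest center in $C$, so $R\le2\eta_{\max}$. By induction all scales are at most $4\eta_{\max}$, which gives $\rho_0\le\phi$.

The scales of the groups lie between $R'/(2n)$ and $2R'$, so they take $O(\log n)$ values. Each group removes at least a $1/(2k)$ fraction of the integer $w(P)\le n$. Thus each scale has at most $2k\ln n+1$ groups. ∎

### 4.2 Comparing scales with the optimum

Let $r(v)$ be the final scale of $F(v)$. The next bound does not depend on the depth.

**Lemma 7.** $\langle r\rangle_p\le16\,\mathrm{OPT}$.

*Proof.* Fix a power of two $\rho\ge\phi$. At any moment, let $W_1$ be the total weight of the current representatives $u$ that have scale at most $\rho$ and $\eta(u)>\rho/2$. Let $W_2$ be the total weight of those with scale above $\rho$. We claim that $W_1+W_2/2$ is a supermartingale.

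Lifting changes neither quantity, because $\rho_0\le\rho$. Neither does promotion from a scale other than $\rho$. Sampling preserves $W_2$, and it preserves the expectation of $W_1$ because survivors are drawn in proportion to weight.

Now suppose a set $P$ is promoted from scale $\rho$. Its members with $\eta\le\rho/2$ that share a nearest center lie within distance $\rho$ of any one of them. So the members with $\eta\le\rho/2$ are covered by $k$ balls, each of which failed the test in Step 2. Their weight is at most $w(P)/2$. Therefore $W_1$ falls by at least $w(P)/2$ while $W_2$ rises by $w(P)$, which proves the claim.

Initially $W_1=N(\rho/2)$ and $W_2=0$, so $\mathbb E|\{v:r(v)>\rho\}|\le2N(\rho/2)$. Rounding a real $y\ge2\phi$ down to a power of two gives $\mathbb E|\{v:r(v)>y\}|\le2N(y/4)$. Hence
$$\langle r\rangle_p^p\le n(2\phi)^p+2\int_0^\infty py^{p-1}N(y/4)\,dy\le(8^p+2\cdot4^p)\,\mathrm{OPT}^p\le16^p\,\mathrm{OPT}^p.\qquad∎$$

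A group of scale $\rho$ has diameter at most $2\rho$, and scales never decrease. So $d(v,F(v))\le2t\,r(v)$, which proves the bound $32t$.

### 4.3 Movement within one scale

Say that $v$ *visits* a scale $\rho>0$ if its representative has that scale at some moment. Let $\mathrm{in}_\rho(v)$ and $\mathrm{out}_\rho(v)$ be its representatives at the first and last such moments. Let $M_\rho$ be the expected number of points that visit $\rho$.

**Lemma 8.** *For every fixed 1-Lipschitz function $g:X\to\mathbb R$ and every $\lambda>0$,*
$$\mathbb E\sum_{v\text{ visits }\rho}\exp\Big(\lambda\,\frac{g(\mathrm{out}_\rho(v))-g(\mathrm{in}_\rho(v))}{\rho}\Big)\le e^{2\lambda^2t}M_\rho.$$

*Proof.* Put $\gamma=\lambda g/\rho$. For a current representative $u$ of scale $\rho$, define
$$m(u)=\frac1{w(u)}\sum_{v\text{ in the cell of }u}e^{\gamma(u)-\gamma(\mathrm{in}_\rho(v))}.$$
Let $\Phi$ be the sum of the terms $w(u)m(u)^2$. When a representative leaves scale $\rho$, we freeze its term and keep it in $\Phi$. A representative that enters scale $\rho$ has $m(u)=1$, so it adds its weight to $\Phi$.

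Consider a group $G$ of scale $\rho$, and let $\pi_u=w(u)/w(G)$. If $u^*$ is sampled, its new value is
$$m'=e^{\gamma(u^*)}\sum_{u\in G}\pi_ue^{-\gamma(u)}m(u).$$
Taking the expectation over $u^*$ and using Cauchy–Schwarz,
$$\mathbb E\,m'^2\le\Big(\sum_u\pi_ue^{2\gamma(u)}\Big)\Big(\sum_u\pi_ue^{-2\gamma(u)}\Big)\sum_u\pi_um(u)^2.$$
On $G$, the values of $2\gamma$ lie in an interval of length $4\lambda$. Let $\bar\gamma=\sum_u\pi_u\gamma(u)$. By Hoeffding's lemma, the first two factors are at most $e^{2\bar\gamma+2\lambda^2}$ and $e^{-2\bar\gamma+2\lambda^2}$. Their product is at most $e^{4\lambda^2}$.

In each round, therefore, Steps 1 and 2 add the entering weight to $\Phi$, and Step 3 multiplies its conditional expectation by at most $e^{4\lambda^2}$. After $t$ rounds, $\mathbb E\Phi\le e^{4\lambda^2t}M_\rho$.

At the end, the cells belonging to the terms of $\Phi$ partition the visitors, and the sum in the lemma equals $\sum wm$ over these terms. Cauchy–Schwarz gives $\mathbb E\sum wm\le(M_\rho\,\mathbb E\Phi)^{1/2}\le e^{2\lambda^2t}M_\rho$. ∎

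### 4.4 Putting the scales together

For a visitor $v$ of $\rho$, let
$$\xi_\rho(v)=\max_{c\in C}\frac{d(c,\mathrm{out}_\rho(v))-d(c,\mathrm{in}_\rho(v))}{\rho},$$
and let $\xi_\rho(v)=0$ for other points. Let $c$ be the center nearest to $v$. Changes of scale do not move a representative, so the changes in its distance to $c$ telescope over the visited scales. Hence
$$d(v,F(v))\le\eta(v)+d(c,F(v))\le2\eta(v)+\sum_\rho\rho\,\xi_\rho(v).\tag{1}$$

Put $q=p+\ln k$, $K=\sqrt{tq}$ and $\lambda=\sqrt{q/t}$. Then $\lambda K=\lambda^2t=q$ and $p/\lambda\le K$. Apply Lemma 8 to the functions $d(c,\cdot)$ for $c\in C$, and use the inequality $y_+^p\le(p/(e\lambda))^pe^{\lambda y}$. For every integer $i\ge0$ this gives
$$\mathbb E\sum_v\big(\xi_\rho(v)-(i+3)K\big)_+^p\le(K/e)^p\,k\,e^{2q-(i+3)q}M_\rho\le(Ke^{-i-2})^pM_\rho.\tag{2}$$

A point $v$ can visit only the scales $r_i(v)=2^{-i}r(v)$ with $i\ge0$. In particular $\sum_\rho\rho^pM_\rho\le2\langle r\rangle_p^p$. Since $\sum_i(i+3)2^{-i}=8$,
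$$\sum_\rho\rho\,\xi_\rho(v)\le8K\,r(v)+\sum_{i\ge0}r_i(v)\big(\xi_{r_i(v)}(v)-(i+3)K\big)_+,$$
where both sides are zero if $r(v)=0$.

Multiplying (2) by $\rho^p$ and summing over $\rho$ shows that the $i$th term of the last sum has $\langle\cdot\rangle_p$ norm at most $2Ke^{-i-2}\langle r\rangle_p$. These bounds add up to less than $K\langle r\rangle_p$. By (1) and Lemma 7,
$$\big(\mathbb E\,\mathrm{cost}(F)^p\big)^{1/p}\le2\,\mathrm{OPT}+9K\langle r\rangle_p\le(2+144K)\,\mathrm{OPT}.$$
The argument never used that there is a single root. This proves Theorem 1. ∎

## 5 A lower bound for randomized schemes

We prove Theorem 2 by constructing a random input on the $n=b^t$ leaves.

### 5.1 Hiding the shifts

Choose an integer $1\le m\le t$ such that $\tau=\lfloor t/m\rfloor$ satisfies $(\tau+1)^m\le k/2$. Assign vectors $e_1,\dots,e_t\in\mathbb Z^m$ to the levels, so that each standard basis vector is used $\tau$ times and any remaining vectors are zero.

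An edge from height $j-1$ to height $j$ has *level* $j$. Give every edge an independent uniform sign, and let $\sigma_j(v)$ be the sign of the level-$j$ edge above the leaf $v$. Put
$$Y_j(v)=\sum_{i\le j}\sigma_i(v)e_i,\qquad Y=Y_t.$$
For distinct leaves $u,v$ whose lowest common ancestor has height $j$, define
$$d(u,v)=6+|Y_{j-1}(u)-Y_{j-1}(v)|_1.$$

The two leaves have the same signs above level $j$, and level $j$ changes the difference by at most 2. So
$$4+|Y(u)-Y(v)|_1\le d(u,v)\le8+|Y(u)-Y(v)|_1.\tag{3}$$
These bounds imply the triangle inequality for $d$. Since $Y$ takes at most $(\tau+1)^m\le k/2$ values, they also imply $\mathrm{OPT}\le8n^{1/p}$.

The distances below a node $x$ do not involve the signs on the edges from $x$ to its children. Therefore those signs are independent of the random bits, the lower signs, and all cells formed at or below $x$, taken jointly.

### 5.2 The cells must spread

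**Lemma 9.** *Let $y$ be a coordinate of $Y$, and let $p\ge2$. If $c:V\to\mathbb R$ is any random function that is constant on each final cell, then*
$$\mathbb E\|y-c\|_p\ge\tfrac14\min\{\tau,\sqrt{p\tau}\}\,n^{1/p}.$$

*Proof.* On every cell $A$ of every node we build two probability measures $Q_A^+$ and $Q_A^-$. They will have moderate densities, but give very different means to $y$.

Let $y_j$ be the corresponding coordinate of $Y_j$, and call the $\tau$ levels that contribute to it *active*. Put $\theta=\frac12\min\{1,\sqrt{p/\tau}\}$. At a leaf, both measures are the point mass.

A cell $A$ of a node $x$ of height $j$ is a disjoint union of cells $A_i$ of its children. Let $\pi_i=|A_i|/|A|$. Let $\varepsilon_i$ be the sign of the edge from $x$ to the child that holds $A_i$, and let $\bar\varepsilon=\sum_i\pi_i\varepsilon_i$. If level $j$ is active, set
$$Q_A^\pm=\sum_i\pi_i\big(1\pm\theta(\varepsilon_i-\bar\varepsilon)\big)Q_{A_i}^\pm.$$
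Otherwise set $Q_A^\pm=\sum_i\pi_iQ_{A_i}^\pm$. These are probability measures because $\theta\le1/2$.

*The densities.* Let $\psi$ be the density of $Q_A^+$ or $Q_A^-$ with respect to the uniform probability measure on $A$. We have $\sum_i\pi_i(1\pm\theta(\varepsilon_i-\bar\varepsilon))^2\le1+\theta^2$. By induction,
$$\|\psi\|_{L^2(A)}^2\le(1+\theta^2)^\tau\le e^{p/4}.$$
Let $p'$ be the conjugate exponent of $p$. Interpolation between $L^1$ and $L^2$ gives
$$\|\psi\|_{L^{p'}(A)}\le\|\psi\|_{L^1(A)}^{1-2/p}\,\|\psi\|_{L^2(A)}^{2/p}\le e^{1/4}.\tag{4}$$

*The means.* Let $\Delta(A)=\int y_j\,dQ_A^+-\int y_j\,dQ_A^-$, and let $\mu_i^\pm=\int y_{j-1}\,dQ_{A_i}^\pm$. At an inactive level, $\Delta(A)=\sum_i\pi_i\Delta(A_i)$. At an active level, $y_j=y_{j-1}+\varepsilon_i$ on $A_i$, so
$$\Delta(A)=\sum_i\pi_i\Delta(A_i)+\theta\sum_i\pi_i(\varepsilon_i-\bar\varepsilon)(\mu_i^++\mu_i^-)+2\theta(1-\bar\varepsilon^2).$$

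Condition on the random bits and on all signs below the children of $x$. This fixes the cells of $x$ and the numbers $\mu_i^\pm$, so the middle term has mean zero. Each child contributes at most $b^{j-1}$ points to $A$, and different children have independent signs. Hence $\mathbb E\bar\varepsilon^2\le b^{j-1}/|A|$. Since $x$ has at most $s$ cells,
$$\sum_A|A|\,\mathbb E\bar\varepsilon^2\le sb^{j-1}\le b^j/4.$$
Now sum over all nodes of height $j$. Each active level increases $\mathbb E\sum_A|A|\Delta(A)$ by at least $\frac32\theta n$. At the root,
$$\mathbb E\sum_A|A|\Delta(A)\ge\tfrac32\theta\tau n.\tag{5}$$

For a final cell $A$, Hölder's inequality and (4) give $\Delta(A)\le2e^{1/4}\|y-c\|_{L^p(A)}$. A second application of Hölder's inequality gives
$$\sum_A|A|\Delta(A)\le2e^{1/4}n^{1-1/p}\|y-c\|_p.$$
Comparing with (5) proves the lemma, since $3/(8e^{1/4})>1/4$. ∎

### 5.3 Proof of Theorem 2

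A scheme of distortion $D$ has expected cost at most $8Dn^{1/p}$ on our random input.

First take $m=1$, which is allowed because $k\ge2(t+1)$. For $p\ge2$, apply Lemma 9 with $c=y\circ F$ and use (3). This gives
$$D\ge\tfrac1{32}\min\{t,\sqrt{pt}\}.\tag{6}$$

Next take any allowed $m$ and any $p\ge1$. Fix a coordinate $y$, and let $\bar y$ be its mean on each final cell. Let $Z=y(v)-\bar y(v)$ for a uniformly random leaf $v$. Lemma 9 with exponent 2 gives $\mathbb EZ^2\ge\tau/16$. Since $y(v)$ is a sum of $\tau$ independent signs, $\mathbb E\,y(v)^4\le3\tau^2$. Averaging over cells is a contraction in $L^4$, so $\mathbb EZ^4\le48\tau^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt\tau}{450}.$$

On each cell, the mean absolute deviation from the mean is at most twice the mean absolute deviation from any constant. Thus $\mathbb E|y(v)-y(F(v))|\ge\sqrt\tau/900$. Sum over the $m$ coordinates, and use (3) and $\|h\|_p\ge n^{1/p-1}\|h\|_1$. We obtain
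$$D\ge m\sqrt\tau/7200=\Omega(\sqrt{mt}).\tag{7}$$

The choice $m=\min\{t,\lfloor\log(k/2)/\log(t+1)\rfloor\}\ge1$ is always allowed. With it, (6) and (7) give the first claim; for $p<2$, (7) alone suffices. If $k\ge2^{t+1}$, then $m=t$ is allowed, and (7) gives the second claim. ∎

**Remark.** The bound also holds relative to $\mathrm{OPT}_L$ for every integer $L\ge2n/k$. Splitting the level sets of $Y$ into parts of size at most $L$ produces at most $k/2+n/L\le k$ clusters, each of diameter at most 8.

## 6 Deterministic schemes

### 6.1 An adversary

Both deterministic lower bounds come from one lemma. We watch which points the scheme keeps, and then place a center far from them and close to most other points.

**Lemma 10.** *Let $b\ge s$ and $0<a_1\le\dots\le a_{t+1}$. For $\omega\in\{0,1\}^t$, put*
$$H(\omega)=\max_{1\le j\le t+1}\Big(\frac{a_j}2-\sum_{i<j}a_i(1-\omega_i)\Big).$$
*Let the $\omega_i$ be independent, with $\Pr[\omega_i=1]=s/b$. Every deterministic local scheme of size $s$ on the complete $b$-ary tree of depth $t$ has distortion at least*
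$$\frac{a_{t+1}}{2\,(\mathbb EH^p)^{1/p}}-1.$$

*Proof.* Run the scheme on the ultrametric $d_0(u,v)=a_j$, where $j$ is the height of the lowest common ancestor of $u\ne v$. At each internal node, mark exactly $s$ of the edges to its children, including every edge by which a retained representative arrived. Let $\omega_j(v)$ indicate whether the level-$j$ edge above $v$ is marked. For a uniformly random leaf $v$, the vector $\omega(v)$ has the distribution in the statement. Put $h(v)=H(\omega(v))\ge a_1/2$.

Form a graph on $V\cup\{z\}$. Join $z$ to each $v$ by an edge of length $h(v)$. Join $u$ and $v$ by an edge of length $d_0(u,v)$ if some node received both.

In the latter case their lowest common ancestor, say of height $j$, also received both. So $\omega_i(u)=\omega_i(v)=1$ for $i<j$, and $\omega_i(u)=\omega_i(v)$ for $i>j$. The definition of $H$ now gives
$$|h(u)-h(v)|\le a_j\le h(u)+h(v).\tag{8}$$

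Let $d$ be the shortest-path metric of this graph. The left inequality in (8) shows that $d(z,v)=h(v)$ for all $v$. For an edge $uv$ within $V$, any path from $u$ to $v$ that avoids $z$ has length at least $d_0(u,v)$, since $d_0$ is a metric. A path through $z$ has at least that length by the right inequality in (8). Thus $d$ agrees with $d_0$ on every pair that the scheme saw, and the scheme behaves identically on $d$.

Every final representative has $\omega=(1,\dots,1)$, so it lies at distance $a_{t+1}/2$ from $z$. Hence
$$\mathrm{cost}(F)\ge|V|^{1/p}a_{t+1}/2-\|h\|_p.$$
Finally, $\mathrm{OPT}\le\|h\|_p=|V|^{1/p}(\mathbb EH^p)^{1/p}$. ∎

On this instance $\mathrm{OPT}_L\le2\|h\|_p$ for every feasible $L$: take any balanced partition, and serve each cluster by its member closest to $z$. So measuring against the balanced optimum changes the bound by at most a factor of two.

*Proof of Theorem 3.* For the lower bound take $a_j=2\cdot3^{j-1}$. Then $H(0,\dots,0)=1$, and $H\le3^t$ everywhere. So $\mathbb EH^p\le1+3^{tp}ts/b$, and Lemma 10 applies.

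For the upper bound, let each node choose the map with at most $k$ representatives that has least weighted $\ell_p$ movement. One candidate sends each $u\in U$ to the point of $U$ closest to the center of $C$ that serves $u$. This moves $u$ by at most $2\eta(u)$. If $F_j$ is the composed map after round $j$, it follows that
$$\mathrm{cost}(F_j)\le\mathrm{cost}(F_{j-1})+2\|\eta\circ F_{j-1}\|_p\le3\,\mathrm{cost}(F_{j-1})+2\,\mathrm{OPT}.$$
Since $\mathrm{cost}(F_0)=0$, we get $\mathrm{cost}(F_t)\le(3^t-1)\,\mathrm{OPT}$. ∎

*Proof of the lower bound in Theorem 5.* Let $s=\lfloor\log^cn\rfloor$, and let $b$ be the least power of two with $b\ge4s\log^2n$. Let $J$ be the largest integer such that $\beta=\lceil p+1\rceil J$ satisfies $b^{\beta J}\le n$. For large $n$,
$$J=\Theta\big(\sqrt{\log n/\log\log n}\big),\qquad J\le\beta\le\log n.$$
Put $t=\beta J$. As in Theorem 4, a mergeable scheme yields a local scheme on the complete $b$-ary tree of depth $t$.

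Divide the levels into $J$ consecutive blocks of length $\beta$. Set $a_j=2\beta^i$ for $i\beta<j\le(i+1)\beta$, so that $a_{t+1}=2\beta^J$.

Suppose that $\omega$ has at least $\beta/2$ zeros in every block. For $i\ge1$, each term of $H$ with $a_j=2\beta^i$ is at most $\beta^i-(\beta/2)\cdot2\beta^{i-1}=0$. So $H(\omega)=1$.

A given block violates this condition with probability at most $2^\beta(s/b)^{\beta/2}\le(\log n)^{-\beta}$. Also $H\le\beta^J$ everywhere. Since $\beta\ge Jp+1$,
$$\mathbb EH^p\le1+J\beta^{Jp}(\log n)^{-\beta}\le2.$$
By Lemma 10, the distortion is at least $\beta^J/2-1=2^{\Omega(\sqrt{\log n\log\log n})}$. ∎

### 6.2 A matching construction

A deterministic scheme cannot make a representative typical of its cell. It can, however, keep each representative close to a guaranteed fraction of its cell, and this suffices for the upper bound in Theorem 5.

Let $\beta=\lceil\sqrt{\log n\log\log n}\rceil$ and $J=\lfloor\log n/\beta\rfloor$. Let $\Gamma\le8\beta$ be the least power of two exceeding $4\beta$. Representatives carry weights and scales as before, and all weights will be powers of two. A *class* consists of all representatives at a node that have a given weight and a given scale.

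Each summary also carries a number $R$. It is zero at a leaf, and an internal node starts from the maximum of its children's values. The node applies the first applicable rule below, until none applies.

1. **Lift.** If a scale is below $R/n$, raise it to the least power of two that is at least $R/n$.

2. **Join.** If two members of a class of scale $\rho$ are within distance $\rho$, map one to the other. If the new weight is a power of $2^\beta$, multiply the survivor's scale by $\Gamma$.

3. **Promote.** If a class has at least $2k$ members, take $2k$ of them and let $\delta$ be their minimum pairwise distance. Set their scales to the least power of two that is at least $\delta$, and replace $R$ by $\max\{R,\delta\}$.

In a promotion, $\delta$ exceeds the old scale, because no join was possible. Also $\delta\le2\eta_{\max}$, because two of the $2k$ points share a nearest center. Thus scales never decrease, and $R\le2\eta_{\max}$.

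There are fewer than $|U|$ joins at a node. Every other step strictly raises a scale to one of $O(|U|^2)$ possible values. So the node finishes in polynomial time.

**Size.** Let $r^*(v)$ be the last value given to the scale of $v$'s representative by a lift or a promotion, or zero if there was none. After that step, the scale is multiplied by $\Gamma$ at most $J$ times. When a node finishes, all its scales therefore lie in $[R/n,\,2R\Gamma^J]$. Since $J\log\Gamma=O(\log n)$, there are $O(\log n)$ scales and $O(\log^2n)$ classes. Each class has fewer than $2k$ members.

**Lemma 11.** *Let $u$ have scale $\rho$ and weight $2^{j\beta+i}$, where $0\le i<\beta$. Then its whole cell lies within $(i+\frac14)\rho$ of $u$, and at least $2^{j\beta}$ points of its cell lie within $\rho/4$ of $u$.*

*Proof.* Both statements hold at a leaf and remain true when the scale increases. A join adds at most $\rho$ to the radius bound, and the survivor keeps its own nearby points. If $i$ reaches $\beta$, the whole cell lies within $(\beta+\frac14)\rho\le\Gamma\rho/4$ of the survivor. This gives both statements for $j+1$ and $i=0$, at the new scale $\Gamma\rho$. ∎

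**Cost.** Consider a promotion from scale $\rho$ to scale $y$, so that $\delta>\max\{\rho,y/2\}$. At most $k$ of the $2k$ promoted representatives have $\eta<\delta/2$. For each of the others, Lemma 11 shows that at least a $2^{-\beta}$ fraction of its cell has $\eta>\delta/4>y/8$.

The $2k$ cells have equal size, and no point is promoted to $y$ twice. Hence at most $2^{\beta+1}N(y/8)$ points are ever promoted to $y$. A lift assigns a scale of at most $2R/n\le4\eta_{\max}/n$. Summing over powers of two $y$,
$$\|r^*\|_p^p\le n\Big(\frac{4\eta_{\max}}n\Big)^p+2^{\beta+1}\sum_yy^pN(y/8)\le\big(4^p+2^{\beta+2}8^p\big)\,\mathrm{OPT}^p.$$

By Lemma 11, $d(v,F(v))\le\beta\,\Gamma^Jr^*(v)$. The distortion is therefore
$$O\big(\beta\,(8\beta)^{\log n/\beta}\,2^{\beta}\big)=2^{O(\sqrt{\log n\log\log n})}.$$
This completes the proof of Theorem 5. ∎

## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi, *Mergeable summaries*, in PODS, 2012.

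[2] M. Bateni, A. Bhaskara, S. Lattanzi, and V. Mirrokni, *Distributed balanced clustering via mapping coresets*, in NIPS, 2014.

[3] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese, *Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries*, in SODA, 2023.

[4] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980).

[5] T. K. Carne, *A transmutation formula for Markov chains*, Bull. Sci. Math., 109 (1985).

[6] C.-L. Chang, *Metric 1-median selection: Query complexity vs. approximation ratio*, in COCOON, 2016.

[7] M. Charikar, C. Chekuri, T. Feder, and R. Motwani, *Incremental clustering and dynamic information retrieval*, in STOC, 1997.

[8] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan, *Algorithms for facility location problems with outliers*, in SODA, 2001.

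[9] M. Charikar, L. O'Callaghan, and R. Panigrahy, *Better streaming algorithms for clustering problems*, in STOC, 2003.

[10] K. Chen, *On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications*, SIAM J. Comput., 39 (2009).

[11] M. Costa and E. Farokhnejad, *Deterministic k-median clustering in near-optimal time*, arXiv:2504.15115, 2025.

[12] A. Dallal and R. Krauthgamer, *Dimension reduction and coresets for min-sum k-clustering*, arXiv:2610.38920, 2026.

[13] E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math., 109 (1987).

[14] A. Dembo, R. Huang, and T. Zheng, *Random walks among time increasing conductances: Heat kernel estimates*, arXiv:1705.07534, 2017.

[15] T. F. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoret. Comput. Sci., 38 (1985).

[16] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan, *Clustering data streams*, in FOCS, 2000.

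[17] S. Har-Peled and S. Mazumdar, *On coresets for k-means and k-median clustering*, in STOC, 2004.

[18] A. Mazzetto, A. Pietracaprina, and G. Pucci, *Accurate MapReduce algorithms for k-median and k-means in general metric spaces*, arXiv:1904.12728, 2019.

[19] J. McClintock and A. Wirth, *Efficient parallel algorithms for k-center clustering*, arXiv:1604.03228, 2016.

[20] R. R. Mettu and C. G. Plaxton, *Optimal time bounds for approximate clustering*, in UAI, 2002.

[21] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten, *Coresets for capacitated clustering via dual concentration*, arXiv:2611.09600, 2026.

[22] N. Th. Varopoulos, *Long range estimates for Markov chains*, Bull. Sci. Math., 109 (1985).
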